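# Gauss–Newton in Complex Time: Polynomial-Time Global Convergence with One Parameter per Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Tran and van Dijk proposed training a network by lifting a descent path from output space to weight space. Their global convergence theorem assumes that a linearized subproblem has a bounded approximate solution at every iterate. We remove this assumption by using complex weights and a learning rate with a random phase.

For any entire model whose Jacobian has full row rank at a real initial point, our high-order Gauss–Newton method either reaches loss $\varepsilon$ or leaves a prescribed ball. The number of iterations is polynomial in the dimension and polylogarithmic in $1/\varepsilon$, the initial conditioning, the radius, and the size of the model on the ball.

We then exclude the second outcome for fully connected scalar-output networks of any fixed depth, with biases, non-increasing widths and a polynomial activation such as $z-z^3/3$. From a standard random initialization, a network with $d$ complex parameters fits arbitrary labels on any $n\le d$ slightly perturbed inputs in polynomial time. The threshold $n=d$ is exact, and real weights cannot always attain it.

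## 1 Introduction

A network with $d$ parameters and $c$ outputs must satisfy $nc$ equations to fit $n$ samples. Counting suggests that training should succeed as soon as $d\ge nc$. Existing convergence proofs need more parameters, because they keep the Jacobian well conditioned by staying near the initialization.

Nguyen, Tran and van Dijk [1] suggested another route. They prescribe the motion of the outputs and solve a linear system for a weight update that produces it. They argue that this system almost surely has full rank when $d\gg nc$. Rank does not bound the size of the update, so they assume a bound along the whole trajectory (their Assumption 3) and obtain complexity $\tilde{\mathcal O}(n/\varepsilon^3)$. We ask whether rank at the initial point can replace that assumption, and whether the counting threshold can be reached efficiently.

**Representation.** We use the composite formulation of [1] with squared loss and complex weights:

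$$\min_{w\in\mathbb C^d}\Big\{F(w)=\frac1{2n}\sum_{i=1}^n\|h(w;x^{(i)})-y^{(i)}\|^2\Big\}.\tag{1}$$

The data and the initialization are real.

**Algorithmic Framework.** The update of [1] is an Euler step for a flow that multiplies all residuals by $e^{-\alpha}$ in time $\alpha$. We take a higher-order Taylor step for this flow. The time step is complex, and its phase is random with a bias towards descent.

**Convergence Analysis.** Under unbiased phases, $\log|q(w^{(t)})|$ is a submartingale for every entire function $q$. A submartingale that is bounded above has a limited budget of fluctuations. We show that every short step spends part of this budget, for one of polynomially many functions $q$. The same principle keeps the weights bounded when they can be recovered from the network function by algebraic operations of low degree.

**Contributions and Outline.**

- Theorem 1 shows that, for every entire model with full rank at initialization, growth of the weights is the only obstruction to fast global convergence. Nothing is assumed about conditioning along the trajectory.
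- Theorem 2 gives a static condition on the model that excludes this obstruction.
- Theorem 3 verifies the condition for deep fully connected polynomial networks. It gives polynomial-time training for all $n\le d$, with polylogarithmic dependence on $1/\varepsilon$.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 give the method and the results. The proofs are in the Appendix.

## 2 Related Work

**Global Convergence for Neural Networks.** Early guarantees require a layer of width at least of order $n$ [2, 3]. For random inputs, later work needs a number of parameters that exceeds $n$ by polylogarithmic factors [4, 5]. For deep networks, Bombari, Amani and Mondelli [5] require $n\log^8n=o(n_{L-2}n_{L-1})$ and use a duplicated, rescaled initialization. Madden and Thrampoulidis [6] prove that two-layer interpolants exist for about $d/2$ generic samples. Wang [7] uses generic rank to show that stationary points outside an exceptional set are global minimizers. These results concern real weights and cover non-polynomial activations. We know of no earlier polynomial-time guarantee for a deep fully connected network at $n=d$.

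**Path Lifting.** Lifting a path from the range of a complex map goes back at least to Smale [8]. Kim, Martens and Sutherland [9] obtain logarithmic dependence on conditioning in one variable. In several variables, polynomial bounds are known for random dense systems [10], for Gaussian perturbations of all coefficients [11], and for structured systems with an independent random unitary change of variables in each equation [12]. Training equations do not follow these distributions. High-order predictors, and step sizes read off from Taylor coefficients, are standard [13, 14].

**Martingales and Identifiability.** Our counting argument is a discrete version of the probabilistic approach to Nevanlinna theory [15]. With unbiased phases the iterates form a Hardy martingale [16], and the bias is a Doob transform. Dimension and identifiability of polynomial networks are studied in [17, 18, 19]. We need a quantitative version. For it we borrow Kayal's use of the Hessian determinant [20] and the Wronskian method of Newman and Slater [21].

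## 3 Background

**Deep Learning Representation.** A network has widths $n_0=m,n_1,\dots,n_L=c$, weights $W^{(l)}\in\mathbb C^{n_{l-1}\times n_l}$ and biases $b^{(l)}\in\mathbb C^{n_l}$. These form the vector $w$, so $d=\sum_l(n_{l-1}+1)n_l$. For an activation $\sigma$ applied entrywise, define

$$h_L(w;u)=W^{(L)\top}u+b^{(L)},\qquad h_l(w;u)=h_{l+1}\big(w;\sigma(W^{(l)\top}u+b^{(l)})\big).$$

The network is $h=h_1$. Theorems 1 and 2 do not use this structure.

**Notation.** Vector norms are Hermitian, and $\top$ is the transpose without conjugation.

| Notation | Meaning |
|---|---|
| $r(w)\in\mathbb C^{nc}$ | stacked residuals, so that $F=\lVert r\rVert^2/(2n)$ |
| $H(w)$ | Jacobian of $r$ |
| $\Delta(w)$ | $\det(HH^\top)$ |
| $\lVert f\rVert_\infty$ | maximum modulus of a polynomial $f$ on the closed unit polydisc |

The norm $\|f\|_\infty$ bounds every coefficient of $f$, and

$$|f(u)|\le\|f\|_\infty\max\{1,|u_1|,|u_2|,\dots\}^{\deg f}.\tag{2}$$

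We count an arithmetic operation, a comparison, a root of a positive number, or the sampling of a phase as one operation.

## 4 New Algorithm Framework

### 4.1 Key Insight

For squared loss and a common learning rate, the subproblem of [1] asks for a direction $V$ with $HV=-r$. Its minimum-norm real solution is

$$V(w)=-H^\top(HH^\top)^{-1}r.$$

This formula is holomorphic wherever $\Delta\ne0$. The local solution of $\gamma'=V(\gamma)$ with $\gamma(0)=w$ satisfies

$$r(\gamma(\alpha))=e^{-\alpha}r(w)\tag{3}$$

for small complex $\alpha$. Write $\gamma(\alpha)=\sum_kv_k(w)\alpha^k$, and let $\partial_V$ denote differentiation along $V$. Then

$$v_0(w)=w,\qquad (k+1)v_{k+1}=\partial_Vv_k.\tag{4}$$

Truncation at $k=1$ gives the update of [1]. Further terms can be computed by power series arithmetic, since $(k+1)v_{k+1}$ is the coefficient of $\alpha^k$ in $V(\sum_{j\le k}v_j\alpha^j)$.

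In real time the flow can stop at a loss of rank, as it does for $r(w)=w^2+1$. In complex time it can pass around such a point. The difficulty is that there may be exponentially many obstacles, each forcing very short steps. We show that a random path takes only polynomially many short steps.

### 4.2 Technical Assumptions

**Assumption A.** The map $r:\mathbb C^d\to\mathbb C^{nc}$ is entire.

This covers polynomial, sine, erf and GELU activations.

**Assumption B.** $\Delta(w^{(0)})\ne0$.

For a real model at a real point, this says that $H(w^{(0)})$ has rank $nc$. It is the rank condition of [1], imposed at one point.

**Assumption C.** There are $\beta\ge1$ and an entire function $Q$ with $|Q(w^{(0)})|=1$ such that

$$|Q(w)|\,(1+\|w\|)\le e^\beta\qquad\text{whenever }\ \|r(w)\|\le e\|r(w^{(0)})\|+1.$$

Assumption C allows unbounded sublevel sets, which occur when large neurons cancel each other. It asks that some entire function be small on their distant parts. The algorithm does not use $Q$.

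## 5 New Algorithm and Convergence Results

### 5.1 Convergence for entire models

> **Algorithm 1: Gauss–Newton in complex time**
>
> **Initialization:** Choose $w^{(0)}$, a tolerance $\varepsilon$ and an order $K$. Set $\tau_0=1$.
>
> **For** $t=0,1,\dots$, as long as $F(w^{(t)})>\varepsilon$:
>
> 1. Compute $v_k=v_k(w^{(t)})$ for $0\le k\le K$.
> 2. With the convention $1/0=\infty$, set
> $$\eta_t=\frac14\min\Big\{1,\ \tau_t,\ \min_{1\le k\le K}\Big(\frac{1+\|w^{(t)}\|}{\|v_k\|}\Big)^{1/k}\Big\}.$$
> 3. Draw $\theta_t\in[0,2\pi)$ with density $\frac1{2\pi}\big(1+\frac{\eta_t}{\tau_t}\cos\theta\big)$, and put $\alpha_t=\eta_te^{\mathrm i\theta_t}$.
> 4. Update $w^{(t+1)}=\sum_{k=0}^Kv_k\alpha_t^k$ and $\tau_{t+1}=\tau_t+\operatorname{Re}\alpha_t$.

**Theorem 1.** *Suppose Assumptions A and B hold. Let $\varepsilon,\delta\in(0,1)$ and $R\ge\max\{1,\|w^{(0)}\|\}$. Let $M\ge e$ bound $\|r(w)\|$ on $\|w\|\le5R$, and let*

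$$\Lambda\ \ge\ nc\log M+\log R+\log^+\frac1{|\Delta(w^{(0)})|}+\log\frac d{\varepsilon\delta}.$$

*There are absolute constants $C_1,C_2$ with the following property. Run Algorithm 1 with $K=\lceil C_1\Lambda\rceil$. With probability at least $1-\delta$, there is an iteration*

$$t<T:=\lceil C_2\,d^4\Lambda^{11}/\delta^3\rceil$$

*at which $F(w^{(t)})\le\varepsilon$ or $\|w^{(t)}\|>R$.*

For a polynomial model, $\log M$ grows linearly in $\log R$. The bound therefore stays polynomial even when the ball is exponentially large and the initial Jacobian is exponentially ill conditioned.

To exclude the second outcome, put

$$S=2+\log\frac{1+\|r(w^{(0)})\|}{\sqrt\varepsilon}.$$

**Theorem 2.** *Suppose also that Assumption C holds, and take $R=\exp(S\beta/\delta)$ in Theorem 1. With probability at least $1-2\delta$, Algorithm 1 reaches $F\le\varepsilon$ in fewer than $T$ iterations, and all its iterates have norm at most $R$.*

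### 5.2 Deep networks at the interpolation threshold

Fix a depth $L\ge2$, let $c=1$, and let $D=\deg\sigma$. We consider two families.

- **(i) Non-increasing widths.** Here $m\ge n_1\ge\dots\ge n_{L-1}\ge1$. The activation is any fixed polynomial with rational coefficients whose derivative has at least two distinct complex roots. An example is $z-z^3/3$, the cubic Taylor polynomial of $\tanh$.
- **(ii) Arbitrary widths.** Here $\sigma(z)=z^{D-1}+z^D$ with $D\ge4\max_{l\ge1}n_l^2+2$.

Let $B\ge1$. We assume that all coordinates of the inputs and of $w^{(0)}$ are independent real random variables, each with density at most $2^B$ and mean absolute value at most $2^B$. This includes the usual Gaussian and uniform initializations. It also includes arbitrary inputs perturbed by exponentially small noise. The labels satisfy $|y^{(i)}|\le2^B$ and may depend on the inputs in any way.

Below, $\mathrm{poly}$ denotes a quantity bounded by a polynomial in $d,D,B$ and $\log(1/\delta)$. The polynomial depends only on $L$ and, in family (i), on $\sigma$. Two lemmas together give Assumption C.

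**Lemma 1 (the samples control the function).** *Let $n=d$. With probability at least $1-\delta$ over the inputs,*

$$\|h(w;\cdot)\|_\infty\le e^{\mathrm{poly}}\max_i|h(w;x^{(i)})|\qquad\text{for all }w\in\mathbb C^d.$$

**Lemma 2 (the function controls the weights).** *With probability at least $1-\delta$ over $w^{(0)}$, there is a polynomial $Q$ with $|Q(w^{(0)})|=1$ and*

$$|Q(w)|\,(1+\|w\|)\le\big(2+\|h(w;\cdot)\|_\infty\big)^{\mathrm{poly}}\qquad\text{for all }w\in\mathbb C^d.$$

**Theorem 3.** *Consider a network in family (i) or (ii), with $n\le d$. If $n<d$, append $d-n$ independent standard Gaussian inputs with label zero. With probability at least $1-\delta$, Algorithm 1 with a suitable polynomial order $K$ finds $w\in\mathbb C^d$ with $F(w)\le\varepsilon$. The number of operations and $\log(1+\|w\|)$ are bounded by a polynomial in*

$$d,\quad D,\quad B,\quad \log(1/\varepsilon),\quad 1/\delta.$$

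**Remark.** For $n>d$, almost all labels cannot be fitted. At $n=d$, the statement fails with real weights, and it fails for some distinct but unperturbed inputs. Appendix B proves these three facts.

## 6 Further Discussion and Conclusions

Over the complex numbers, the lifting method of [1] can be made to work without a bound on the subproblem solutions. For the networks of Theorem 3, it succeeds in polynomial time for every sample size that parameter counting allows.

The exponents are large and have not been optimized. We have not analyzed rounding errors or generalization. Theorems 1 and 2 allow vector outputs and non-polynomial entire activations, but we have proved a polynomial bound on $\beta$ only for the two scalar-output families above, at fixed depth. Extending that bound is the main open question.

# Appendix

## A Useful Results

**Lemma 3.** *Let $f$ be holomorphic near the closed unit disc, with $f(0)=1$ and $|f'(0)|\ge\kappa$ for some $\kappa\in(0,1]$. Then*

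$$\mu:=\frac1{2\pi}\int_0^{2\pi}\log^+|f(e^{\mathrm i\theta})|\,d\theta\ge\frac\kappa5.$$

*Proof.* Let $g$ be a zero-free holomorphic function on the disc such that $\log|g|$ is the Poisson integral of $\log^+|f|$. By subharmonicity, $f/g$ and $1/g$ are bounded by $1$. Both have modulus $e^{-\mu}$ at $0$.

By the Schwarz–Pick lemma, the logarithmic derivative of each at $0$ has modulus at most $(1-e^{-2\mu})e^{\mu}=2\sinh\mu$. Their quotient is $f$, so $\kappa\le4\sinh\mu$. Since $\sinh(\kappa/5)\le\kappa/4$, the claim follows. ∎

**Lemma 4.** *Let $\xi\in\mathbb R^p$ have independent coordinates with densities at most $\varrho$. Let $P\ne0$ be a complex polynomial of degree at most $k$, where $k\ge1$, and let $0<a\le1$.*

*(a) If $P$ has integer coefficients, then $|P(\xi)|\ge a^k$ with probability at least $1-2k\varrho a$.*

*(b) With probability at least $1-2pk(k+1)^p\varrho a$, we have $P(\xi+u)\ne0$ for all $u\in\mathbb C^p$ with $\|u\|_1\le a/(2k)$.*

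*Proof.* A coordinate of $\xi$ lies within distance $a$ of a given complex number with probability at most $2\varrho a$.

(a) Let $P_1\xi_1^{k_1}$ be the leading term of $P$ in $\xi_1$, and condition on the other coordinates. Except with probability $2k_1\varrho a$, all roots are at distance at least $a$ from $\xi_1$, and then $|P|\ge|P_1|a^{k_1}$. Apply induction to $P_1$, which has degree at most $k-k_1$. The induction ends at a nonzero integer.

(b) Let $P'$ be one of the at most $(k+1)^p$ nonzero partial derivatives of $P$, including $P$ itself. Fix a coordinate $j$. The same conditioning shows that $P'(\xi)\ne0$ and $|\partial_jP'(\xi)|\le(k/a)|P'(\xi)|$, except with probability $2k\varrho a$.

If these bounds hold for all $P'$ and $j$, then $|\partial^\nu P(\xi)|\le(k/a)^{|\nu|}|P(\xi)|$ for every multi-index $\nu$. Taylor's formula gives

$$|P(\xi+u)/P(\xi)-1|\le e^{k\|u\|_1/a}-1<1.\qquad∎$$

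We also use three standard facts about the degree of an affine variety, defined as the sum of the degrees of its irreducible components [22].

- The common zeros of $s$ polynomials of degree at most $E$ form a variety of degree at most $E^s$.
- Taking the closure of a linear image does not increase the degree.
- A proper subvariety of degree at most $k$ lies in the zero set of a nonzero polynomial of degree at most $k$.

## B Additional Discussion

### B.1 About the hypotheses of Theorem 3

**More samples.** If $n>d$, the attainable output vectors lie in a proper algebraic subset of $\mathbb C^n$. This set is closed and meets $\mathbb R^n$ in a null set. Hence $\inf F>0$ for almost all real labels.

**Real weights.** Take $h=a\sigma(\lambda x+b)+b'$ with $\sigma=z-z^3/3$, so that $d=4$. The quadratic $\partial_xh$ has discriminant $4a^2\lambda^4$, which is nonnegative for real weights. The derivative of $x^3+x$ has discriminant $-12$. A cubic depends continuously on its values at four distinct points. So the real infimum of $F$ is positive for the labels of $x^3+x$, and for all nearby labels.

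**Unperturbed inputs.** On collinear inputs the output vectors lie in a space of dimension at most $D^{L-1}+1$, whatever the widths are.

### B.2 About Assumption C

Let $r$ be any polynomial map with $d=nc$ and $\Delta\not\equiv0$. Then Assumption C holds with some finite $\beta$ for almost every $w^{(0)}$.

Indeed, each coordinate $w_p$ satisfies a polynomial equation over $\mathbb C[r]$ with leading coefficient $a_p(r)\not\equiv0$. Then $a_p(r)w_p$ satisfies a monic equation over $\mathbb C[r]$, so it is bounded wherever $r$ is bounded. We may take $Q$ proportional to $\prod_pa_p(r(w))$.

Rank alone cannot make $\beta$ polynomial. The map $r=(w_1-3,\,w_2-w_1^2,\dots,w_d-w_{d-1}^2)$ has $\Delta=1$, yet $\|r\|\le1/2$ forces $|w_d|\ge2^{2^{d-1}}$.

## C Technical Proofs for Theorems 1 and 2

Write $\Gamma_t(\alpha)=\sum_{k\le K}v_k(w^{(t)})\alpha^k$ and $r_t=r(w^{(t)})$. If $q$ is entire and $q(w^{(t)})\ne0$, then $q\circ\Gamma_t$ has finitely many zeros on the circle $|\alpha|=\eta_t$. Hence $q(w^{(t+1)})\ne0$ almost surely. Taking $q=\Delta$ shows that the iteration is almost surely well defined. Also $\tau_{t+1}\ge\frac34\tau_t>0$.

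Let $t_*$ be the first $t$ with $F(w^{(t)})\le\varepsilon$, or $\|w^{(t)}\|>R$, or $t=T$. We will choose $C_1$ and $C_2$ so that

$$2^K\ge2MTe^S.\tag{5}$$

**Lemma 5.** *For all $t\le t_*$, whatever the phases are,*

$$\|w^{(t)}\|\le3R,\qquad\tau_t\le S,\qquad e^{\tau_t}\|r_t\|\le e\|r_0\|+t/T.$$

*Proof.* The claims hold at $t=0$. Assume them at some $t<t_*$. Since $\|r_t\|>\sqrt\varepsilon$, the third claim gives $\tau_t<S-1$. Hence $\tau_{t+1}\le S$.

For $|\alpha|\le2\eta_t$, the step size rule gives $\|v_k\alpha^k\|\le2^{-k}(1+R)$ for $1\le k\le K$. Therefore $\|\Gamma_t(\alpha)\|\le3R$.

On this disc, the function $r(\Gamma_t(\alpha))-e^{-\alpha}r_t$ has norm at most $3M$. By (3), it vanishes to order at least $K+1$ at zero. By the Schwarz lemma, its norm at $|\alpha|=\eta_t$ is at most $2M2^{-K}$. Thus

$$e^{\tau_{t+1}}\|r_{t+1}\|\le e^{\tau_t}\|r_t\|+2Me^S2^{-K},$$

and (5) completes the induction. ∎

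Let $\mathbb P$ be the law of the algorithm. Let $\mathbb P_0$ be the law of the same iteration with uniform phases. The likelihood ratio of step $t$ is $\tau_{t+1}/\tau_t$. So the likelihood ratio up to any stopping time $s\le t_*$ is $\tau_s$.

Consequently, for every event $\mathcal E$ determined by time $t_*$ and every $a\in(0,1)$,

$$\mathbb P(\mathcal E)\le S\,\mathbb P_0(\mathcal E),\qquad\mathbb P\Big(\min_{t\le t_*}\tau_t<a\Big)\le a.\tag{6}$$

The second bound follows by stopping when $\tau_t$ first falls below $a$.

Put $\kappa=1/(16K\sqrt d)$. For an entire function $q$, call a step $t<t_*$ *$q$-active* if

$$\eta_t\,|\partial_Vq(w^{(t)})|\ge\kappa\,|q(w^{(t)})|.$$

**Lemma 6.** *Let $q$ be entire with $q(w^{(0)})\ne0$. Suppose $|q(w)|\le e^\lambda|q(w^{(0)})|$ on $\|w\|\le3R$, where $\lambda>0$. For $a\in(0,1)$, the number of $q$-active steps exceeds $50\lambda^2/(\kappa a)^2$ with $\mathbb P_0$-probability at most $2a$.*

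*Proof.* Consider

$$U_t=\lambda-\log|q(w^{(t)})/q(w^{(0)})|,$$

stopped at $t_*$. It is nonnegative by Lemma 5. It is a $\mathbb P_0$-supermartingale because $\log|q\circ\Gamma_t|$ is subharmonic. With $b=\lambda/a$, the maximal inequality gives $\mathbb P_0(\sup_tU_t>b)\le a$.

At an active step, apply Lemma 3 to $f(\zeta)=q(\Gamma_t(\eta_t\zeta))/q(w^{(t)})$. Its hypothesis holds because $\Gamma_t'(0)=V(w^{(t)})$. Write $\mathbb E_t$ for conditional expectation under $\mathbb P_0$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E_t\big[((U_t-U_{t+1})^+)^2\big]\ge\kappa^2/25.$$

Let $\varphi(u)=2bu-u^2$ on $[0,b]$, and let $\varphi(u)=b^2$ for $u>b$. This function is nonnegative, nondecreasing and concave. For $0\le u\le b$ and $u'\ge0$,

$$\varphi(u')\le\varphi(u)+\varphi'(u)(u'-u)-((u-u')^+)^2.$$

Thus $\varphi(U_t)$ is a supermartingale. Its conditional mean drops by at least $\kappa^2/25$ at each active step with $U_t\le b$. Since $\varphi(U_0)\le2b\lambda$, the expected number of these steps is at most $50\lambda^2/(\kappa^2a)$. Markov's inequality finishes the proof. ∎

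Call a step *full* if $4\eta_t=\min\{1,\tau_t\}$, and *short* otherwise.

**Lemma 7.** *There is a family $\mathcal Q$ of at most $Kd+1$ entire functions such that, almost surely, every short step $t<t_*$ is $q$-active for some $q\in\mathcal Q$. Each member satisfies the hypothesis of Lemma 6 with $\lambda=\mathcal O(K(\Lambda+\log K))$.*

*Proof.* We first clear the denominators in $v_k$. Write $V=G/\Delta$, where $G=-H^\top\operatorname{adj}(HH^\top)\,r$ is entire. On $\|w\|\le4R$, Cauchy's estimate gives $\|H\|\le M$. So $|\Delta|$ and $\|G\|$ are at most $A:=M^{2nc}$ there.

By (4), the maps $P_k=\Delta^{2k}v_k$ satisfy $P_0=w$ and

$$(k+1)P_{k+1}=\Delta\,\partial_GP_k-2k\,P_k\,\partial_G\Delta.$$

They are therefore entire. Apply Cauchy's estimate successively on the balls of radii $4R-kR/K$. Each step multiplies the bound by at most $2KA^2$. Hence, for $k\le K$,

$$\|P_k(w)\|\le4R(2KA^2)^k\qquad\text{on }\|w\|\le3R.$$

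For $0\le k<K$ and $1\le p\le d$, choose a sign $s_{k,p}\in\{\pm1\}$ with $|v_{k,p}(w^{(0)})-s_{k,p}|\ge1$. Let $\mathcal Q$ consist of $\Delta$ and the functions

$$q_{k,p}=\Delta^{2k}(v_{k,p}-s_{k,p}).$$

We have $|q_{k,p}|\le5R(2KA^2)^K$ on $\|w\|\le3R$, and $|q_{k,p}(w^{(0)})|\ge|\Delta(w^{(0)})|^{2k}$. Together with $|\Delta|\le A$, this gives the stated $\lambda$.

Now consider a short step, and put $\rho=4\eta_t<1$ and $\ell=1+\|w^{(t)}\|$. By the step size rule, some $0\le k<K$ satisfies

$$\|v_{k+1}\|=\ell\rho^{-k-1},\qquad\|v_k\|\le\ell\rho^{-k}.$$

Choose $p$ with $|v_{k+1,p}|\ge\|v_{k+1}\|/\sqrt d$. Since $|v_{k,p}-s_{k,p}|\le2\ell\rho^{-k}$, equation (4) yields

$$\eta_t\left|\frac{\partial_Vq_{k,p}}{q_{k,p}}-2k\frac{\partial_V\Delta}{\Delta}\right|=\eta_t\frac{(k+1)|v_{k+1,p}|}{|v_{k,p}-s_{k,p}|}\ge\frac1{8\sqrt d}=2K\kappa.$$

As $2k+1<2K$, the step is active for $q_{k,p}$ or for $\Delta$. ∎

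### Proof of Theorem 1

We have $\Lambda\ge1$ and $S\le4\Lambda$. The implied constants in the next two bounds are at most polynomial in $C_1$ and do not depend on $C_2$.

*Short steps.* Apply Lemma 6 to each member of $\mathcal Q$ with $a=\delta/(6S|\mathcal Q|)$. By (6), except with $\mathbb P$-probability $\delta/3$, the number of short steps is at most

$$|\mathcal Q|\,\frac{50\lambda^2}{\kappa^2a^2}=\mathcal O(d^4\Lambda^{11}/\delta^2).$$

*Full steps.* Under $\mathbb P_0$, the stopped process $\tau_t$ is a martingale in $(0,S]$ with conditional variances $\eta_t^2/2$. Hence $\sum_{t<t_*}\eta_t^2$ has $\mathbb P_0$-expectation at most $2S^2$. By Markov's inequality and (6), this sum is at most $6S^3/\delta$, except with $\mathbb P$-probability $\delta/3$.

By (6) again, $\tau_t\ge\delta/3$ throughout, except with probability $\delta/3$. Each full step then has $\eta_t\ge\delta/12$. So there are $\mathcal O(\Lambda^3/\delta^3)$ full steps.

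*Constants.* Choose $C_2$, polynomial in $C_1$, so that $T$ exceeds the sum of the two bounds. Then $\log(2MTe^S)\le C(\Lambda+\log C_1)$ for an absolute constant $C$. So (5) holds once $C_1$ is a large enough absolute constant. We conclude that $t_*<T$ with probability at least $1-\delta$. ∎

### Proof of Theorem 2

Assumption C at $w^{(0)}$ gives $\|w^{(0)}\|\le e^\beta\le R$, so Theorem 1 applies. By Lemma 5, $\|r_t\|\le e\|r_0\|+1$ for all $t\le t_*$. Hence

$$U_t:=\beta-\log|Q(w^{(t)})|\ge\log(1+\|w^{(t)}\|)\ge0.$$

Stopped at $t_*$, this is a $\mathbb P_0$-supermartingale with $U_0=\beta$. Markov's inequality and (6) give

$$\mathbb P\big(\|w^{(t_*)}\|>R\big)\le\frac{S\beta}{\log R}=\delta.$$

Combining this with Theorem 1 proves the claim. ∎

## D Technical Proofs for Theorem 3

Let $E$ be the total degree of $h$ in $(w,x)$. Since $L$ is fixed, $E=\mathrm{poly}$. The coefficients of $h$ are rational, and their sizes and common denominator are at most $e^{\mathrm{poly}}$. By Markov's inequality, we may assume that all coordinates of the inputs and of $w^{(0)}$ have size at most $e^{\mathrm{poly}}$. We divide $\delta$ among the polynomially many exceptional events below.

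### Proof of Lemma 1

Let $X$ be the Zariski closure of $\{h(w;\cdot):w\in\mathbb C^d\}$. It has dimension at most $d$. It is a cone, because scaling the last layer scales $h$.

Call a tuple in $(\mathbb C^m)^d$ *bad* if some nonzero function $h(w;\cdot)$ vanishes at all its points. Let $Z$ be the Zariski closure of the set of bad tuples.

The projectivization of $X$ has dimension at most $d-1$. The zero set of a nonzero polynomial on $\mathbb C^m$ has dimension at most $m-1$. Therefore

$$\dim Z\le d-1+d(m-1)<md.$$

Moreover, $Z$ is the closure of the projection of certain components of

$$\{(w,x_1,\dots,x_d):h(w;x_i)=0\text{ for all }i\},$$

namely those not contained in $\{h(w;\cdot)\equiv0\}$. By the degree facts in Appendix A, a nonzero polynomial of degree at most $E^d$ vanishes on $Z$. Lemma 4(b) now shows that, with the required probability, the input tuple has distance at least $e^{-\mathrm{poly}}$ from $Z$.

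Let $f=h(w;\cdot)\ne0$, and choose $x^*$ in the unit polydisc with $|f(x^*)|=\|f\|_\infty$. Consider the univariate polynomials

$$p_i(t)=f\big(x^{(i)}+t(x^*-x^{(i)})\big).$$

If every $p_i$ had a root of modulus less than $a$, the input tuple would be within $ae^{\mathrm{poly}}$ of a bad tuple. This is impossible for a suitable $a=e^{-\mathrm{poly}}$ that does not depend on $w$.

So some $p_i$ has no such root. Factoring it gives

$$\|f\|_\infty=|p_i(1)|\le(1+1/a)^E|p_i(0)|=e^{\mathrm{poly}}|f(x^{(i)})|.\qquad∎$$

### Proof of Lemma 2

Put $\mathcal N(w)=2+\|h(w;\cdot)\|_\infty$. Call a function $f$ of $w$ *$k$-tame* if some polynomial $Q$ with $|Q(w^{(0)})|=1$ satisfies

$$|Q|\,(1+|f|)\le\mathcal N^k$$

on a nonempty Zariski-open set. Call it *tame* if $k=\mathrm{poly}$. A polynomial in auxiliary variables, with coefficients depending on $w$, is called tame if its norm $\|\cdot\|_\infty$ is tame. Thus $h(w;\cdot)$ is tame, with $Q=1$.

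We must show that $\|w\|$ is tame. The inequality then extends to all $w$ by continuity. We use three rules, in which $a$ is a positive integer.

- **Domination.** If $f_1,\dots,f_s$ are $k$-tame and $|f|\le e^a\prod_i(1+|f_i|)^a$, then $f$ is $(ask+2a+1)$-tame. To see this, use $Q=\prod_iQ_i^a$.
- **Inversion.** Suppose $f$ is rational, $k$-tame and regular at $w^{(0)}$, with $|f(w^{(0)})|\ge e^{-a}$. Then $1/f$ is $(k+2a)$-tame. Indeed, $Qf$ is rational and locally bounded, so it is a polynomial, and we use $Qf/f(w^{(0)})$.
- **Roots.** Suppose a univariate polynomial is tame and inversion applies to its leading coefficient with $a=\mathrm{poly}$. Then the largest modulus of its roots is tame. This follows from Cauchy's root bound and the first two rules.

We invert only polynomially many functions. Each is determined by the architecture, and is a quotient of nonzero integer polynomials with degree $\mathrm{poly}$ and coefficients at most $e^{\mathrm{poly}}$. By Lemma 4(a), with the required probability, all these numerators and denominators have modulus between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$ at $w^{(0)}$. It therefore suffices to check that each inverted function is not identically zero.

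The rules are nested to depth $\mathcal O(L)$, so all exponents remain polynomial.

**Family (i).** Assume that $h_l$ is tame and $l<L$. We show that $W=W^{(l)}$, $b=b^{(l)}$ and $h_{l+1}$ are tame.

Put $\nu=n_l$, and let $W'$ consist of the first $\nu$ rows of $W$. This is where we use $n_l\le n_{l-1}$. Let $s$ be the leading coefficient of $\sigma$, and note that $D\ge3$. Let $\bar h_l$ be the homogeneous part of $h_l(w;\cdot)$ of degree $D_l=D^{L-l}$.

*Step 1: directions of the neurons.* We have $\bar h_l(u)=g(W^\top u)$, where

$$g(z)=\bar h_{l+1}(sz_1^D,\dots,sz_\nu^D).$$

By domination, the Hessian minor

$$\mathcal H(u)=\det\big(\partial_p\partial_q\bar h_l(u)\big)_{p,q\le\nu}=(\det W')^2\det\nabla^2g(W^\top u)$$

is tame. Row $j$ of $\nabla^2g$ is divisible by $z_j^{D-2}$. So for $q\ge2$, the polynomial $t\mapsto\mathcal H(t\mathbf e_1+\mathbf e_q)$ vanishes at $t=-W_{qj}/W_{1j}$. Since $\mathcal H$ is homogeneous in $u$, the leading coefficient of this polynomial is $\mathcal H(\mathbf e_1)$.

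This coefficient is not identically zero. Set all weights in later layers to $1$, and take $W'$ invertible with first row $(1,\dots,1)$. Then $g$ is a nonzero multiple of $(\sum_jz_j^D)^{D_{l+1}}$, whose Hessian at $(1,\dots,1)$ is positive definite. The same choice shows that $\bar h_{l+1}(\mathbf e_j)\not\equiv0$.

Put $\lambda_j=W_{1j}$. By the root rule, the entries of $U=W\operatorname{diag}(\lambda)^{-1}$ are tame.

*Step 2: scales and biases.* Let $U'$ consist of the first $\nu$ rows of $U$. Inverting $\det U'$ shows that the entries of $(U')^{-1}$ are tame. By (2), the polynomial

$$\tilde h(\xi)=h_l\big(w;((U')^{-\top}\xi,0)\big)=h_{l+1}\big(w;\sigma(\lambda_1\xi_1+b_1),\dots,\sigma(\lambda_\nu\xi_\nu+b_\nu)\big)$$

is tame. The derivative of $t\mapsto\tilde h(t\mathbf e_j)$ has leading coefficient

$$D_l\,\bar h_{l+1}(\mathbf e_j)\,(s\lambda_j^D)^{D_{l+1}}\not\equiv0,$$

and it is divisible by $\sigma'(\lambda_jt+b_j)$.

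Let $\rho_1\ne\rho_2$ be roots of $\sigma'$. By the root rule, $t_1=(\rho_1-b_j)/\lambda_j$ and $t_2=(\rho_2-b_j)/\lambda_j$ are tame. Hence $1/\lambda_j=(t_1-t_2)/(\rho_1-\rho_2)$ is tame, and by inversion so is $\lambda_j$. It follows that $W$ and $b_j=\rho_1-\lambda_jt_1$ are tame.

*Step 3: the remaining network.* For any $u$ in the unit polydisc, choose $z_j$ with $\sigma(z_j)=u_j$. These numbers are bounded by a constant depending on $\sigma$. We have $h_{l+1}(w;u)=\tilde h(\xi)$ with $\xi_j=(z_j-b_j)/\lambda_j$. By (2) and domination, $h_{l+1}$ is tame.

Induction reaches the affine map $h_L$, whose coefficients are the remaining parameters.

**Family (ii).** Restrict all pre-activations to a coordinate line $x=t\mathbf e_q$. Suppose that a pre-activation $g$ in layer $l\ge2$ is tame. We show that its incoming weights, its bias and all pre-activations of layer $l-1$ are tame.

This suffices. The induction starts at the output, and the first-layer pre-activations are $W^{(1)}_{qj}t+b^{(1)}_j$, where $q$ is arbitrary.

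Put $s=2n_{l-1}$ and write

$$g=b+\sum_{j=1}^sa_jG_j^{k_j}.$$

Each pre-activation of layer $l-1$ occurs twice among the $G_j$, with the same weight and with exponents $D-1$ and $D$.

For $1\le i\le s$, the $i$-th derivative of $G_j^{k_j}$ equals $G_j^{k_j-s}A_{ij}$, where $A_{ij}$ is homogeneous of degree $s$ in $G_j$ and its derivatives. In particular $\|A_{ij}\|_\infty\le e^{\mathrm{poly}}\|G_j\|_\infty^s$. Let $\mathcal W=\det(A_{ij})$.

*Step 1: $\mathcal W\not\equiv0$.* Choose parameters so that the pre-activations in layer $l-1$ are $G+b_p$, with one nonconstant $G$ and distinct $b_p$. The polynomials $1$, $(z+b_p)^{D-1}$ and $(z+b_p)^D$ are linearly independent. Indeed, after rescaling rows and columns, the coefficients of $z^D,\dots,z^{D-s+1}$ in the nonconstant ones form a confluent Vandermonde matrix. So the derivatives of the $G_j^{k_j}$ are linearly independent, and their Wronskian $\mathcal W\prod_jG_j^{k_j-s}$ is nonzero.

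*Step 2: neurons up to scale.* By Cramer's rule,

$$a_jG_j^{k_j-s}\,\mathcal W=\det\big(A\text{ with column }j\text{ replaced by }(g^{(i)})_{i=1}^s\big).\tag{7}$$

For univariate polynomials whose degrees sum to $k$, multiplicativity of the Mahler measure gives $\prod_i\|f_i\|_\infty\le2^k\|\prod_if_i\|_\infty$. Hence

$$|a_j|\,\|G_j\|_\infty^{k_j-s}\,\|\mathcal W\|_\infty\le e^{\mathrm{poly}}\|g\|_\infty\prod_{p\ne j}\|G_p\|_\infty^s.$$

Multiply these inequalities over $j$ and cancel common factors. The nonzero polynomial

$$\Pi=\mathcal W^s\prod_ja_jG_j^{k_j-s^2}$$

then satisfies $\|\Pi\|_\infty\le e^{\mathrm{poly}}\|g\|_\infty^s$, so it is tame. Since $k_j>s^2$, every $G_j$ divides $\Pi$. Let $\lambda_j$ be the leading coefficient of $G_j$. By the root rule and domination, the monic polynomial $\hat G_j=G_j/\lambda_j$ is tame.

*Step 3: scales.* Write (7) with $\hat G_j$ in place of $G_j$, with $a_j\lambda_j^{k_j}$ in place of $a_j$, and with the corresponding determinant $\hat{\mathcal W}$. Both the right side and $\hat{\mathcal W}$ are tame. Comparing leading coefficients and inverting that of $\hat{\mathcal W}$ shows that $a_j\lambda_j^{k_j}$ is tame.

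For each neuron, both $a\lambda^{D-1}$ and $a\lambda^D$ are therefore tame. Inversion and domination show in turn that $\lambda$, $a$, the $G_j$ and $b$ are tame. ∎

### Proof of Theorem 3

After appending samples and replacing $\varepsilon$ by $\varepsilon/d$, we may assume that $n=d$. Assumption A holds because $r$ is polynomial.

*Assumption B.* Take any point $w^{(0)}$ for which the conclusion of Lemma 2 holds. Consider the fiber of $w\mapsto h(w;\cdot)$ through it. On this fiber, the polynomials $Q$ and $Qw_p$ are bounded. A bounded polynomial on an irreducible complex affine variety is constant. Since $Q(w^{(0)})\ne0$, the point $w^{(0)}$ is isolated in its fiber.

By the fiber dimension theorem, the image of $w\mapsto h(w;\cdot)$ has dimension $d$. So the $d$ functions $\partial h(w;\cdot)/\partial w_p$ are linearly independent for generic $w$. It follows that $\det H$ is a nonzero polynomial in the weights and inputs.

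This polynomial has degree $\mathrm{poly}$ and rational coefficients with common denominator at most $e^{\mathrm{poly}}$. By Lemma 4(a), with the required probability,

$$|\Delta(w^{(0)})|=|\det H(w^{(0)})|^2\ge e^{-\mathrm{poly}}.$$

*Assumption C.* If $\|r(w)\|\le e\|r(w^{(0)})\|+1$, then all sample outputs are at most $e^{\mathrm{poly}}$ in modulus. Lemma 1 gives $\|h(w;\cdot)\|_\infty\le e^{\mathrm{poly}}$. Lemma 2 then gives Assumption C with $\beta=\mathrm{poly}$.

*Complexity.* In Theorem 2, $\log R=S\beta/\delta$ is polynomial in the stated parameters. So is $\log M\le E\log(5R)+\mathrm{poly}$. We may therefore take $\Lambda$, $K$ and $T$ to be polynomial.

One iteration evaluates the network and its Jacobian on truncated power series of order at most $K$. It also inverts a matrix power series whose constant term $HH^\top$ is invertible. This takes a number of operations polynomial in $d$, $D$ and $K$. Theorem 2 completes the proof. ∎
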